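\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newcommand{\e}{\mathrm{e}}
\newcommand{\DFT}{\operatorname{DFT}}
\newcommand{\IDFT}{\operatorname{IDFT}}

\begin{document}

\title{A Checksum Proof of the FFT Interpolation Formula for Missing
Samples in a Regular Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selva showed that a periodic signal with $P$ consecutive harmonics can be
recovered on a regular grid of $N\geq P$ points from any $P$ of its samples,
using four FFTs, $N$ complex exponentials and $\mathrm O(N)$ further
operations. The result assumes exact arithmetic and stored tables that depend
only on $N$. This paper gives a simpler proof. Each missing sample is read
off one checksum, namely that a sum of harmonics with indices from $-(N-1)$
to $-1$ adds up to zero over the grid. The recovery formula and its weights
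come out together, with no use of differentiation or of an interpolation
theorem. Two short calculations then turn the formula into Selva's two
theorems as originally stated.
\end{abstract}

\section{Introduction}

Samples of a band-limited signal may be lost in transmission or discarded
during acquisition. When the signal is oversampled, the surviving samples can
be used to restore them. For periodic signals this is the missing samples
problem, and it is the complex-field counterpart of erasure decoding for
Reed-Solomon codes.

Let $N$ be the grid size and $P$ the number of known samples. The classical
solutions include the Papoulis-Gerchberg iteration \cite{Papoulis} and the
burst error recovery technique of Marvasti et al.\ \cite{Marvasti}, whose
cost is $\mathrm O(NP)$. Selva \cite{Selva} lowered the cost to
$\mathrm O(N\log N)$ by means of two theorems. One obtains the missing
samples by differentiating the product of the signal and the erasure
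polynomial. The other obtains the required weights from a convolution of
logarithms. Both ideas also appear in coding theory. Didier \cite{Didier}
computed Lagrange weights in binary fields by convolving logarithms, with the
logarithm of zero set to zero. Lin, Chung and Han \cite{LCH} combined this
device with the derivative of the product. Their argument, carried over to
the unit circle, is the shortest earlier proof of Selva's theorems that we
know of.

The aim of this paper is to remove the differentiation from the proof, without
putting an interpolation theorem in its place. For one missing instant, we
multiply the signal by a factor that cancels all the other missing samples and
leaves no constant term. The samples of the product add up to zero, and this
equation is already the fast recovery formula. The proof covers every $N$,
every $1\leq P\leq N$, and every set of $P$ known positions, for signals with
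$P$ consecutive harmonics.

The tools are not new. The convolution of logarithms is that of
\cite{Didier,Selva}. Recovering one symbol from a parity check that avoids the
other erasures is standard in the repair of Reed-Solomon codes \cite{GW,Dau}.
The weighted Cauchy form of the result is familiar from barycentric
interpolation \cite{BT} and from systematic generator matrices \cite{RS}.
Our contribution is the derivation: one explicit check yields both the
convolution kernel and exactly the weights of \cite{Selva}.

The following sub-section fixes the notation. Sec.~\ref{sec:problem} states
the problem and reviews the earlier proofs. Sec.~\ref{sec:proof} contains the
checksum proof, and Sec.~\ref{sec:weights} deduces the formulas of
\cite{Selva} from it. Sec.~\ref{sec:cost} counts the operations, and
Sec.~\ref{sec:example} works out a small case.

\subsection{Notation and basic concepts}

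We use these conventions:
\begin{itemize}
\item $j$ is the imaginary unit, $t$ is real, and '$\equiv$' marks a
definition.
\item $I_N\equiv\{0,1,\ldots,N-1\}$ and $\omega^t\equiv\e^{j2\pi t/N}$. We
call $\omega^{pt}$ the harmonic of index $p$.
\item Sequences are specified on $I_N$ and extended with period $N$. The
indicator sequence of $A\subseteq I_N$ is $1_A$.
\item $\odot$ is the component-wise product, and $*$ is the cyclic convolution
\[
(a*b)(n)\equiv\sum_{m\in I_N}a(m)\,b(n-m).
\]
\item The transforms are
\begin{align*}
\DFT\{a\}(p)&\equiv\sum_{m\in I_N}a(m)\,\omega^{-pm},\\
\IDFT\{A\}(m)&\equiv\frac1N\sum_{p\in I_N}A(p)\,\omega^{pm}.
\end{align*}
For any $N$ they can be computed in $\mathrm O(N\log N)$ operations
\cite{Bluestein}, and we call one such computation an FFT.
\end{itemize}

Two textbook facts are needed. The first is the geometric sum
\begin{equation}\label{eq:geo}
\sum_{m\in I_N}\omega^{pm}=0
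\quad\text{for integers $p$ not divisible by $N$}.
\end{equation}
The second is the convolution rule
\begin{equation}\label{eq:conv}
a*b=\IDFT\{\DFT\{a\}\odot\DFT\{b\}\}.
\end{equation}

\section{The missing samples problem}
\label{sec:problem}

Let $1\leq P\leq N$, and consider a signal
\begin{equation}\label{eq:s}
s(t)=\sum_{p=0}^{P-1}S_p\,\omega^{pt},\qquad S_p\in\mathbb C.
\end{equation}
Any periodic signal with $P$ consecutive harmonics takes this form after a
change of time scale and a modulation. The samples $s(m)$ are given for $m$ in
an arbitrary set $J\subseteq I_N$ with $P$ elements. We seek $s(n)$ for $n$ in
$J^c\equiv I_N\setminus J$.

The solution in \cite{Selva} is written in terms of the erasure polynomial
\begin{equation}\label{eq:phi}
\phi(t)\equiv\prod_{k\in J^c}(\omega^t-\omega^k),
\end{equation}
and its proof has four stages:
\begin{enumerate}
\item The product $s\phi$ has its harmonics in $I_N$, and all its grid samples
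are known. It is therefore the interpolant of these samples, and a DFT/IDFT
pair gives its derivative on the grid.
\item On $J^c$, that derivative equals $s\phi'$.
\item On $J$, the values of $\phi$ follow from a convolution of logarithms.
\item On $J^c$, the values of $\phi'$ are found through a second polynomial
$\phi_1$ with zeros at $J$. Stage 3 is repeated for $\phi_1$, the sum of all
the logarithms is shown to be $\log N$, and the identity
$\phi(t)\phi_1(t)=\e^{j2\pi t}-1$ is differentiated.
\end{enumerate}

The decoder of \cite{LCH} has a short fourth stage, because the derivative at
a zero is treated as a product with one factor left out. It keeps the first
two stages. The decoders of \cite{Didier,Soro} start instead from Lagrange's
interpolation formula. Their weights are products over $J$, and converting
them into the weights $\phi$ and $\phi'$ brings back the factorization in
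stage 4.

All these arguments go through an interpolating polynomial. Yet a single
missing sample needs none: if a signal is known to add up to zero over the
grid, any one sample is minus the sum of the rest. The next section reduces
the general problem to this case.

\section{Recovery of the missing samples from a checksum}
\label{sec:proof}

Define two sequences that depend only on $N$. Set
$\alpha(0)\equiv h(0)\equiv0$ and, for $1\leq r<N$,
\begin{equation}\label{eq:kernels}
\alpha(r)\equiv\log(1-\omega^{-r}),\qquad
h(r)\equiv\frac{1}{\omega^r-1}.
\end{equation}
The branch of the logarithm is immaterial. The main result is the following.

\begin{theorem}\label{th:main}
Let $1\leq P\leq N$, let $J\subseteq I_N$ have $P$ elements, and let $s(t)$
have the form \eqref{eq:s}. For $m\in I_N$, put
\begin{gather}
w(m)\equiv\exp\Big(-\frac{j2\pi mP}{N}+(1_{J^c}*\alpha)(m)\Big),
\label{eq:w}\\
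u(m)\equiv\begin{cases}s(m)w(m),&m\in J\\ 0,&m\in J^c.\end{cases}
\label{eq:u}
\end{gather}
Then
\begin{equation}\label{eq:main}
s(n)=\frac{(u*h)(n)}{w(n)},\qquad n\in J^c.
\end{equation}
\end{theorem}

The denominator is an exponential, so it never vanishes. The theorem gives a
method in four steps:
\begin{enumerate}
\item Convolve $1_{J^c}$ with $\alpha$, and exponentiate to get $w$.
\item Weight the known samples by $w$ to get $u$.
\item Convolve $u$ with $h$.
\item Divide by $w$ at the missing positions.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $\alpha(0)=0$, definition \eqref{eq:w} says that
\begin{equation}\label{eq:prod}
w(m)=\omega^{-Pm}\prod_{k\in J^c\setminus\{m\}}(1-\omega^{k-m}),
\qquad m\in I_N.
\end{equation}
Fix $n\in J^c$ and let
\begin{equation}\label{eq:g}
g(t)\equiv\omega^{-Pt}\prod_{k\in J^c\setminus\{n\}}(1-\omega^{k-t}).
\end{equation}
The product has $N-P-1$ factors, so the harmonics of $g$ have indices from
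$-(N-1)$ to $-P$. Those of $sg$ then have indices from $-(N-1)$ to $-1$, and
\eqref{eq:geo} gives the checksum
\begin{equation}\label{eq:check}
\sum_{m\in I_N}s(m)g(m)=0.
\end{equation}
Comparing \eqref{eq:g} with \eqref{eq:prod}, we have
\[
g(m)=\begin{cases}
w(n),&m=n\\
w(m)/(1-\omega^{n-m}),&m\in J\\
0,&m\in J^c\setminus\{n\}.
\end{cases}
\]
Hence \eqref{eq:check} reads $s(n)w(n)-(u*h)(n)=0$.
\end{proof}

\section{Expression in terms of the erasure polynomial}
\label{sec:weights}

Theorem \ref{th:main} settles the problem without mentioning $\phi$. In
\cite{Selva}, the weights are called $\phi$ and $\phi'$, and the kernel is
specified through its spectrum
\[
d(p)\equiv j2\pi p/N,\qquad p\in I_N.
\]
The following theorem restores that form.

\begin{theorem}[Theorems 1 and 2 of \cite{Selva}]\label{th:selva}
Under the assumptions of Theorem \ref{th:main}, and with $w$ given by
\eqref{eq:w},
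\begin{align}
\phi(m)&=w(m),&&m\in J,\label{eq:w1}\\
\phi'(n)&=\frac{j2\pi}{N}\,w(n),&&n\in J^c.\label{eq:w2}
\end{align}
Moreover, if $s_\phi$ is the sequence equal to $s\phi$ on $J$ and to zero on
$J^c$, then
\begin{equation}\label{eq:selva}
s(n)=\frac{\IDFT\{\DFT\{s_\phi\}\odot d\}(n)}{\phi'(n)},
\qquad n\in J^c.
\end{equation}
\end{theorem}

As the proof shows, \eqref{eq:selva} is just \eqref{eq:main} with numerator
and denominator multiplied by $j2\pi/N$. Neither the correctness nor the cost
of the method in Sec.~\ref{sec:proof} depends on this section.

\begin{proof}[Proof of Theorem \ref{th:selva}]
Take $\omega^t$ out of each factor in \eqref{eq:phi}:
\[
\phi(t)=\omega^{(N-P)t}\prod_{k\in J^c}(1-\omega^{k-t}).
\]
At $t=m\in J$ this is \eqref{eq:prod}, which proves \eqref{eq:w1} and shows
that $s_\phi=u$. At $t=n\in J^c$, the factor $1-\omega^{n-t}$ vanishes with
slope $j2\pi/N$, and the remaining factors multiply to $w(n)$. This proves
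\eqref{eq:w2}.

Next, if $x=\omega^r$ with $1\leq r<N$, telescoping and \eqref{eq:geo} give
\[
(x-1)\sum_{p=0}^{N-1}p\,x^p=Nx^N-\sum_{p=1}^{N}x^p=N.
\]
So $\IDFT\{d\}(r)=(j2\pi/N)\,h(r)$ for $1\leq r<N$. The value at $r=0$ plays
no role, because $u(n)=0$ for $n\in J^c$. By \eqref{eq:conv}, the numerator in
\eqref{eq:selva} is thus $(j2\pi/N)(u*h)(n)$, and \eqref{eq:selva} follows
from \eqref{eq:main} and \eqref{eq:w2}.
\end{proof}

\section{Complexity analysis}
\label{sec:cost}

We assume exact arithmetic and, as in \cite{Selva}, charge a constant cost for
a complex exponential. The sequences $\DFT\{\alpha\}$ and $\DFT\{h\}$ depend
only on $N$ and are stored beforehand. Preparing them takes $N-1$ logarithms
and $\mathrm O(N\log N)$ operations. By \eqref{eq:conv}, the steps in
Sec.~\ref{sec:proof} then have these costs:
\begin{itemize}
\item Step 1: two FFTs, $N$ exponentials, and $\mathrm O(N)$ arithmetic
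operations.
\item Step 2: $P$ products.
\item Step 3: two FFTs and $N$ products.
\item Step 4: $N-P$ divisions.
\end{itemize}
The total is four FFTs, $N$ exponentials and $\mathrm O(N)$ further operations,
that is, $\mathrm O(N\log N)$ for any $J$. If $J$ stays fixed, step 1 is done
once, and each new signal takes two FFTs. These are the counts of
\cite{Selva}. If the coefficients are wanted too, one more FFT of the
completed samples gives $NS_p$.

\section{Numerical example}
\label{sec:example}

The following case can be checked by hand. Take $N=4$, $P=2$ and $J=\{0,1\}$,
so that $\omega=j$. Eqs.~\eqref{eq:prod} and \eqref{eq:kernels} give
\[
\begin{array}{c|cccc}
m&0&1&2&3\\\hline
w(m)&2+2j&-2+2j&1-j&-1-j\\
2h(m)&0&-1-j&-1&-1+j
\end{array}
\]
and \eqref{eq:main} becomes
\begin{align*}
s(2)&=-j\,s(0)+(1+j)\,s(1),\\
s(3)&=(1-j)\,s(0)+j\,s(1).
\end{align*}
Both relations hold for the sample vectors $(1,1,1,1)$ and $(1,j,-1,-j)$, and
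hence for every signal of the form \eqref{eq:s}.

\section{Conclusions}

For a signal with $P$ consecutive harmonics and any $P$ known samples in a
regular $N$-point grid, the four-FFT recovery method follows from the single
checksum \eqref{eq:check}. Compared with \cite{Selva}, the proof dispenses
with spectral differentiation, the complementary polynomial, the factorization
of $\e^{j2\pi t}-1$, and the identity for the sum of the logarithms. Compared
with the coding-theory arguments, the gain is smaller: the interpolation and
differentiation stages of \cite{LCH}, or the Lagrange formula of
\cite{Didier}, are replaced by one geometric sum. A derivative appears only in
Sec.~\ref{sec:weights}, where the statement being recovered contains one. The
method itself is Selva's, and we claim no improvement in its speed or
round-off behavior.

\end{document}
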